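\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{Sym}}
\newcommand{\LG}{\operatorname{LG}}
\newcommand{\wt}{\widetilde}

\title{Learning-Curve Identifiability in Quadratic Networks\\ beyond Rational Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask what one exact population loss curve determines about a quadratic
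network trained on Gaussian inputs. Yang proved that it determines the
initial predictor up to sign conjugation if the teacher eigenvalues are
rationally independent. We show that generic identification needs no
arithmetic hypothesis. For every teacher with distinct eigenvalues,
including $\diag(1,\ldots,d)$, each curve comes from finitely many initial
predictors, and outside a proper algebraic set these form one sign class.
Distinctness is necessary for either conclusion. For almost every initial
predictor, the curve also determines the teacher among all teachers of at
most the same dimension. A seven-dimensional example shows that exceptional
predictors can exist, whereas excluding finitely many explicit eigenvalue
relations removes all of them. Finally, for a rationally independent teacher
we find all networks with a given curve, with no restriction on their
dimension, spectrum or positive definite initial state. They differ only by
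a rotation and by uncoupled coordinates that start at equilibrium.
\end{abstract}

\section{Introduction}
A learning curve records one number at each time, while the state of a
quadratic network in dimension $d$ has $p=d(d+1)/2$ coordinates.
\citet[Theorem 6.1]{yang} showed that the curve can nevertheless determine
the state. If the teacher eigenvalues are linearly independent over $\QQ$,
two positive definite initial predictors have the same Gaussian loss curve
exactly when they are conjugate by a diagonal sign matrix. The teacher is
also determined, provided that both candidate networks have rationally
independent spectra and satisfy a diagonal activity condition
\citep[Theorem 6.4]{yang}.

Those proofs read matrix entries from the late-time expansion of the loss,
one exponential rate at a time. They do not apply when rates collide. For
$d\ge2$ the teachers they cover form a set with empty interior, which
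contains no integer spectrum. Yang points out the collision for the spectrum
$(1,2,3)$ and leaves its effect on identifiability undecided.

We instead use the complex poles of the curve and its limit in negative
time. This gives three results. First, distinct eigenvalues are necessary
and sufficient for generic global identification up to signs
(Theorem~\ref{thm:main}). The conclusion extends to an unknown teacher
(Theorem~\ref{thm:generic-blind}) and to $O(d^2)$ observations
(Corollary~\ref{cor:samples}). Second, identification of \emph{every}
initial state can fail for distinct eigenvalues
(Proposition~\ref{prop:example}), but holds once finitely many relations are
excluded (Theorem~\ref{thm:every}). Third, for a rationally independent
teacher, blind identification requires neither diagonal activity nor any
hypothesis on the competing network (Theorem~\ref{thm:blind}).
Theorems~\ref{thm:every} and~\ref{thm:blind} contain the two theorems of
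Yang quoted above; see Table~\ref{tab:compare}.

\paragraph{Relation to existing theory.}
The inverse problem, the closed-walk expansion in Section~\ref{sec:blind}
and the zero count in Corollary~\ref{cor:samples} come from \citet{yang}. We
know of no later improvement of that work. The explicit Riccati solution is
standard; \citet[Theorem 7]{ziyin} give it for neural models. The extension
of Riccati flows to the Lagrangian Grassmannian is classical
\citep{shayman}.

Our finiteness argument follows the compactification method of pole
placement \citep{brockett}, applied to symmetric matrices by \citet{helmke}.
Finiteness does not give generic injectivity, a distinction studied for
projections of Grassmannians by \citet{huang}. We obtain injectivity from a
second flow that commutes with training. The determinant encoding both flows
has the form of a multisoliton tau function \citep{hirota}. We also use the
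greedy-basis theorem of \citet{gale} and the principal-minor theorem of
\citet{engel}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.32\textwidth}p{0.36\textwidth}}
\toprule
Global identification of & Hypothesis in \citet{yang} & Hypothesis here\\
\midrule
A generic state & Rational independence & Distinct eigenvalues, which is
also necessary.\\
Every state & Rational independence & Finitely many excluded relations;
$t_i=2^i$ is allowed.\\
Teacher and state & Both networks rationally independent and diagonally
active & One network rationally independent; or one with distinct
eigenvalues and a generic state, the other of no larger dimension.\\
\bottomrule
\end{tabular}
\caption{Hypotheses under which one exact curve identifies the network up to
its symmetries.}
\label{tab:compare}
\end{table}

\paragraph{Scope.}
We treat the inverse problem of \citet{yang}, with Gaussian inputs, positive
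definite teachers and initial predictors, and known time and loss scales.
All observations are exact. We prove uniqueness statements and give no
stability estimate.

\section{Model and a determinantal form of the loss}
\label{sec:model}
For $x\sim N(0,I_d)$ the network outputs
$\langle WW^\top,xx^\top-I\rangle/\sqrt2$. The label has the same form with
a teacher $T\succ0$ in place of $WW^\top$. Under population gradient flow,
the predictor $N=WW^\top$ and its loss satisfy
\[
 \dot N=-4N^2+2(TN+NT),\qquad N(0)=M_0\succ0,\qquad
 L(s)=\tfrac12\|N(s)-T\|_F^2 .
\]
We work in an orthonormal eigenbasis, $T=\diag(t_1,\ldots,t_d)$, and call
$T$ \emph{simple} if the $t_i$ are distinct. A \emph{sign matrix} is
diagonal with entries $\pm1$. Put
\[
 K=T^{1/2}(M_0^{-1}-T^{-1})T^{1/2},\quad z=4s,\quad
 Z=e^{-zT/2}Ke^{-zT/2},\quad Y=Z(I+Z)^{-1}.
\]
The equation for $N^{-1}$ is linear and gives
$N=T^{1/2}(I+Z)^{-1}T^{1/2}$. Hence
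\begin{equation}
 2L(z/4)=F_K(z):=\tr(TYTY).
 \label{eq:F}
\end{equation}
Initial predictors correspond diffeomorphically to the real symmetric $K$ in
$\mathcal D=\{I+K\succ0\}$. We use \eqref{eq:F} for every $K$ in the space
$\sym$ of complex symmetric matrices. The function $F_K$ is meromorphic and
tends to zero as $z\to+\infty$. Two networks have \emph{the same curve} if
their losses agree on a nonempty open interval, or equivalently if these
meromorphic functions coincide. Tildes mark the data of a second network.

For $S\subseteq[d]$ let $a(S)=\sum_{i\in S}t_i$, $b(S)=\sum_{i\in S}t_i^2$
and $\kappa_S=\det K_{S,S}$, with $\kappa_\varnothing=1$. Define
\[
 \Theta_K(z,y)=\det(I+e^{-zT-yT^2}K)=\sum_S\kappa_Se^{-a(S)z-b(S)y},
\]
and put $\tau_K(z)=\Theta_K(z,0)$ and $\psi_K(z)=-\partial_y\Theta_K(z,0)$.
The \emph{rates} of a sum $\sum c_\alpha e^{-\alpha z}$ are the $\alpha$
with $c_\alpha\ne0$.

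\begin{lemma}[The loss as a logarithmic derivative]
\label{lem:tau}
For every $K\in\sym$,
\begin{equation}
 F_K=-(\partial_y+\partial_z^2)\log\Theta_K\big|_{y=0}
    =\frac{Q_K}{\tau_K^2},\qquad
 Q_K=\tau_K\psi_K-\tau_K\tau_K''+\tau_K'^2 .
 \label{eq:tau}
\end{equation}
Every pole of $F_K$ is a zero of $\tau_K$, and every simple zero of $\tau_K$
is a pole of $F_K$.
\end{lemma}
\begin{proof}
Jacobi's formula gives $(\log\tau_K)'=-\tr(TY)$ and
$\psi_K/\tau_K=\tr(T^2Y)$. From $Z'=-\frac12(TZ+ZT)$ we get
$Y'=-\frac12[(I-Y)TY+YT(I-Y)]$. Thus
$(\log\tau_K)''=\tr(T^2Y)-\tr(TYTY)$, which is \eqref{eq:tau}. At a simple
zero, $Q_K=\tau_K'^2\ne0$.
\end{proof}

At a multiple zero the terms of $Q_K$ may cancel, so the lemma does not
recover $\tau_K$ from the curve in general. We control this with the limits
of the flow, using two classical facts.
\begin{itemize}
\item \citep{gale} In a finite family of vectors with real weights, the
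$j$th largest weight in a basis of maximal total weight is at least the
$j$th largest weight in any independent subfamily, for every $j$.
\item \citep{engel} Two real symmetric matrices have equal corresponding
principal minors if and only if they are conjugate by a sign matrix.
\end{itemize}

The Lagrangian Grassmannian $\LG$ is the projective variety of
$d$-dimensional column spaces $\Lambda$ of complex $2d\times d$ matrices
$\binom UV$ with $U^\top V=V^\top U$. It contains $\sym$ as the open set of
\emph{graphs} $\binom IK$. The Pl\"ucker coordinates of a graph are, up to
sign, all the minors of $K$. Put
$\Theta_\Lambda=\det(U+e^{-zT-yT^2}V)$, which is linear in the Pl\"ucker
coordinates. Define $\tau_\Lambda$, $Q_\Lambda$ and, if
$\tau_\Lambda\not\equiv0$, $F_\Lambda$ as above. Training extends to the
flow
\[
 \Lambda_w=\operatorname{span}\binom{e^{wT/2}U}{e^{-wT/2}V},\qquad
 \Theta_{\Lambda_w}(z,y)=e^{w\tr T/2}\,\Theta_\Lambda(z+w,y).
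\]

\begin{lemma}[Endpoints of the extended flow]
\label{lem:ends}
Suppose that $\Lambda$ is real or that $T$ is simple. Then
$\tau_\Lambda\not\equiv0$. If $F_\Lambda(z)\to0$ as $z\to+\infty$, then
$\Lambda$ is a graph. If $F_\Lambda$ is constant, then $\Lambda$ is fixed by
the flow.
\end{lemma}
\begin{proof}
Give row $i$ of $U$ the weight $-t_i$ and row $i$ of $V$ the weight $t_i$.
The flow multiplies the Pl\"ucker coordinate of a row basis of total weight
$\omega$ by $e^{-w\omega/2}$. So $\Lambda_w$ has limits $\Lambda_\pm\in\LG$
as $w\to\pm\infty$. The row bases of $\Lambda_+$ are those of $\Lambda$ with
least weight, and the row bases of $\Lambda_-$ are those with greatest
weight.

Both limits are fixed by the flow, hence invariant under $T\oplus(-T)$.
Being Lagrangian, each has the form $\mathcal E^\perp\oplus\mathcal E$ with
$\mathcal E$ invariant under $T$. Under either hypothesis $\mathcal E$ has a
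real basis. Thus $\Lambda_\pm$ is spanned by $\binom{I-\Pi_\pm}{\Pi_\pm}$
for a real orthogonal projection $\Pi_\pm$ commuting with $T$. For this
matrix, $\Theta=\exp[-z\tr(T\Pi_\pm)-y\tr(T^2\Pi_\pm)]$. By continuity,
$\tau_\Lambda(w)\ne0$ for large real $|w|$, and
\[
 F_\Lambda(w)=F_{\Lambda_w}(0)\longrightarrow\tr(T^2\Pi_\pm)
 \qquad(w\to\pm\infty).
\]
If the limit at $+\infty$ is zero, then $\Pi_+=0$, and so $\det U\ne0$.

The sum of $\omega|\omega|$ over the row weights $\omega$ in a row basis of
$\Lambda_\pm$ is $2\tr(T^2\Pi_\pm)-\tr T^2$. If $F_\Lambda$ is constant,
these two sums agree. Since $\omega|\omega|$ is strictly increasing, Gale's
theorem shows that the greatest and least total weights agree. Then
$\Lambda$ is fixed.
\end{proof}

\begin{lemma}[The expansion in negative time]
\label{lem:top}
Suppose that $K$ is real or that $T$ is simple. Let $S^*$ index a column
basis of $K$ with $a(S^*)$ maximal. Put $\alpha_S=a(S^*)-a(S)$ and
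$\beta_S=b(S^*)-b(S)$. There is $\kappa^*\ne0$ such that
\[
 \Theta_K=\kappa^*e^{-a(S^*)z-b(S^*)y}P_K,\qquad
 P_K=1+\sum_{\alpha_S>0}\frac{\kappa_S}{\kappa^*}e^{\alpha_Sz+\beta_Sy}.
\]
If $\kappa_S\ne0$, the columns in $S$ are independent and $\beta_S\ge0$. For
real $K$, every column basis $S$ has $\kappa_S/\kappa^*>0$. In particular,
the largest rate of $\tau_K$ is $a(S^*)$, and $F_K(-\infty)=b(S^*)$.
\end{lemma}
\begin{proof}
Let $r$ be the rank and write $K=R^\top HR$, with $R$ of size $r\times d$
and $H$ symmetric and invertible. Take both real if $K$ is real. The columns
of $K$ and $R$ have the same dependencies, and
$\kappa_S=\det H\,(\det R_S)^2$ for $|S|=r$. Give column $i$ the weight
$t_i$. By Gale's theorem an independent set has $\alpha_S,\beta_S\ge0$. If
$\alpha_S=0$, it is a basis with the same weights as $S^*$, so $\beta_S=0$.
Let $\kappa^*$ be the sum of $\kappa_S$ over these bases. This sum has one
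term if $T$ is simple, and terms of one sign if $K$ is real. The last
assertion follows from \eqref{eq:tau}.
\end{proof}

Let $P\ne\wt P$ each be $1$ plus a finite sum of terms
$ce^{\alpha z+\beta y}$ with $\alpha>0$. Write
$P-\wt P=\sum c_{\alpha\beta}e^{\alpha z+\beta y}$, and let $\delta$ be the
least $\alpha$ that occurs. Expanding $\log(1+(P-\wt P)/\wt P)$ gives
\begin{equation}
 (\partial_y+\partial_z^2)\log\frac P{\wt P}\bigg|_{y=0}
 =e^{\delta z}\Big[\sum_\beta(\beta+\delta^2)c_{\delta\beta}+o(1)\Big]
 \qquad(z\to-\infty).
 \label{eq:lin}
\end{equation}
For the sums in Lemma~\ref{lem:top}, every factor $\beta+\delta^2$ is
positive.

\section{Generic identification for every simple teacher}
\label{sec:generic}

\begin{theorem}[Distinct eigenvalues are the exact condition]
\label{thm:main}
For $T=\diag(t_1,\ldots,t_d)\succ0$ the following are equivalent:
\begin{enumerate}
\item $T$ is simple;
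\item each curve is produced by only finitely many initial predictors with
teacher $T$;
\item there is a nonzero polynomial $\Delta_T$ such that, whenever
$\Delta_T(K)\ne0$, the networks $(T,M_0)$ and $(T,\wt M_0)$ have the same
curve if and only if $\wt M_0=DM_0D$ for a sign matrix $D$.
\end{enumerate}
No genericity is required of $\wt M_0$ in the third statement.
\end{theorem}

For the next two lemmas, let $T$ and $\wt T$ be simple teachers of the same
dimension, with increasing diagonals. Put
\[
 \mathcal R=\{(K,\wt K)\in\sym\times\sym:F_K=\wt F_{\wt K}\}.
\]

\begin{lemma}[Equal curves form a finite correspondence]
\label{lem:finite}
The set $\mathcal R$ is algebraic, and both projections
$\mathcal R\to\sym$ are proper with finite fibers. The polynomial map
$K\mapsto\tau_K$ also has finite fibers.
\end{lemma}
\begin{proof}
Comparing coefficients in
$Q_K\wt\tau_\Lambda^{\,2}=\wt Q_\Lambda\tau_K^2$ gives finitely many
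polynomial equations, homogeneous in the Pl\"ucker coordinates of $\Lambda$.
They define a Zariski closed subset of $\sym\times\LG$. By
Lemma~\ref{lem:ends}, each solution has $\wt\tau_\Lambda\not\equiv0$. Hence
$\wt F_\Lambda=F_K$ tends to zero at $+\infty$, and $\Lambda$ is a graph.
The closed subset is therefore $\mathcal R$, and the first projection is
proper. Its fibers are both projective and affine, so they are finite. The
second projection is symmetric.

Similarly, $\{\Lambda:\tau_\Lambda\in\CC\tau_K\}$ is closed in $\LG$. On
this set $\tau_\Lambda$ is a nonzero multiple of $\tau_K$, so its constant
term $\det U$ is nonzero. The set consists of graphs and is finite.
\end{proof}

\begin{lemma}[Dominant components are sign conjugations]
\label{lem:rigid}
If an irreducible component $\mathcal Y$ of $\mathcal R$ projects onto the
first factor, then $\wt T=T$ and $\mathcal Y=\{(K,DKD):K\in\sym\}$ for a
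sign matrix $D$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:finite}, $\mathcal Y$ has dimension $p$ and projects onto
both factors. A morphism of complex varieties with finite fibers has
injective derivative at a general point. So some nonempty Euclidean open
subset of $\mathcal Y$ is the graph of a biholomorphism
$\phi:\mathcal O\to\wt{\mathcal O}$ between open subsets of $\sym$, and we
may assume that $\wt K\mapsto\wt\tau_{\wt K}$ has injective derivative on
$\wt{\mathcal O}$.

\emph{Step 1: the curve gives $\tau$ and $\psi$.}
The polynomial $\tau_K(0)=\det(I+K)$ is irreducible on $\sym$. At
$K=-e_1e_1^\top$ it vanishes and $\tau_K'(0)$ does not. Thus
$\Sigma=\{K:\tau_K(0)=\tau_K'(0)=0\}$ has dimension at most $p-2$. The $K$
for which $\tau_K$ has a multiple zero form the image of $\CC\times\Sigma$
under $(w,K)\mapsto e^{wT/2}Ke^{wT/2}$, a null set. The same holds for
$\wt T$.

By Lemma~\ref{lem:tau}, for almost every $K\in\mathcal O$ the functions
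$\tau_K$ and $\wt\tau_{\phi(K)}$ therefore have the same zeros, all simple.
Hadamard's factorization theorem makes their ratio $e^{c_1z+c_0}$. Both tend
to one at $+\infty$, so they are equal. Equation~\eqref{eq:tau} and
continuity give
\begin{equation}
 \tau_K=\wt\tau_{\phi(K)},\qquad\psi_K=\wt\psi_{\phi(K)}
 \qquad(K\in\mathcal O).
 \label{eq:jet}
\end{equation}

\emph{Step 2: the correspondence respects a second flow.}
Let $X$ be the vector field of the flow
$K\mapsto e^{-yT^2/2}Ke^{-yT^2/2}$, and define $\wt X$ likewise. This flow
changes $\tau_K$ into $\Theta_K(\cdot,y)$, so $d\tau[X]=-\psi$.
Differentiating the first identity in \eqref{eq:jet} and using the second,
we obtain
\[
 d\wt\tau\big[d\phi[X]\big]=-\psi_K=-\wt\psi_{\phi(K)}=d\wt\tau[\wt X].
\]
Since $d\wt\tau$ is injective, $d\phi[X]=\wt X\circ\phi$. Hence $\phi$
intertwines the two flows for small $y$, and \eqref{eq:jet} gives
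$\Theta_K=\wt\Theta_{\phi(K)}$. This is a finite set of polynomial
identities in the two matrices. By irreducibility,
\begin{equation}
 \Theta_K(z,y)=\wt\Theta_{\wt K}(z,y)\qquad
 \text{for all }(K,\wt K)\in\mathcal Y.
 \label{eq:two}
\end{equation}

\emph{Step 3: the teacher and the diagonal.}
A nonempty set has $b(S)=a(S)^2$ exactly when it is a singleton. The
coefficient of $e^{-t_iz-t_i^2y}$ on the left of \eqref{eq:two} is thus
$K_{ii}$, which is not identically zero on $\mathcal Y$. So each $t_i$ is an
eigenvalue of $\wt T$. It follows that $\wt T=T$ and that
$\wt K_{ii}=K_{ii}$ on $\mathcal Y$.

The component contains a point $(\mathbf1\mathbf1^\top,\wt K)$. By
Lemma~\ref{lem:top}, the maximal column basis $S^*$ of this $\wt K$ has
$a(S^*)=t_d$ and $b(S^*)=t_d^2$. So $\wt K$ has rank one and unit diagonal,
which means $\wt K=D\mathbf1\mathbf1^\top D$ for a sign matrix $D$. After
conjugating the second factor by $D$, we may assume
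$(\mathbf1\mathbf1^\top,\mathbf1\mathbf1^\top)\in\mathcal Y$.

\emph{Step 4: the remaining entries.}
We prove $\wt K_{ij}=K_{ij}$ on $\mathcal Y$ for $i\ne j$ by induction on
$t_i+t_j$. Any set $S\ne\{i,j\}$ with $a(S)=t_i+t_j$ and
$b(S)=t_i^2+t_j^2$ has at least three elements. All pairs in it have smaller
sum, so $\wt K_{S,S}=K_{S,S}$ by induction. The corresponding coefficient in
\eqref{eq:two} now gives $\wt K_{ij}^2=K_{ij}^2$. By irreducibility, one of
$\wt K_{ij}\pm K_{ij}$ vanishes on $\mathcal Y$. The point found in Step~3
excludes the plus sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be simple and take $\wt T=T$. Lemma~\ref{lem:finite} gives the
second statement. Each component of $\mathcal R$ has Zariski closed image in
the first factor. Choose $\Delta_T\ne0$ vanishing on the finitely many
images that are not all of $\sym$. Lemma~\ref{lem:rigid} gives the third
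statement, since sign conjugation preserves \eqref{eq:F}.

If instead $t_i=t_j$ with $i\ne j$, rotations in that coordinate plane
preserve the curve. They move every $K$ with $K_{ij}\ne0$ through infinitely
many matrices, so the second and third statements fail.
\end{proof}

\subsection{An unknown teacher and finitely many observations}

\begin{theorem}[Generic recovery of a simple teacher]
\label{thm:generic-blind}
Let $T$ be simple of dimension $d$. For Lebesgue almost every $M_0$, every
network $(\wt T,\wt M_0)$ of dimension at most $d$ with the same curve is
simultaneously orthogonally conjugate to $(T,M_0)$. The spectrum of $\wt T$
is arbitrary.
\end{theorem}

Applying the theorem to the larger of two networks shows that, among simple
teachers with such generic states, the curve also determines the dimension.

To handle a continuum of competing teachers, we deform the initial state.
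Call $a(S)+a(S')$ the \emph{weight} of the minor $\det K_{S,S'}$. In
particular, the entry $K_{ij}$ has weight $t_i+t_j$. Let $\mathcal W$ be the
set of weights of nonzero entries. For a $\QQ$-linear map
$\lambda:\R\to\R$, put
\[
 K^\lambda_{ij}=e^{-\lambda(t_i+t_j)/2}K_{ij}.
\]

\begin{lemma}[Deformation of equal curves]
\label{lem:deform}
Let $K,\wt K$ be real, of any dimensions, with $F_K=\wt F_{\wt K}$. Then
$F_{K^\lambda}=\wt F_{\wt K^\lambda}$. If $m\ge0$ and $\lambda\ge m$ on
$\mathcal W$, then $\lambda\ge m$ on $\wt{\mathcal W}$. In particular,
$\wt{\mathcal W}$ lies in the rational span of $\mathcal W$.
\end{lemma}
\begin{proof}
The map $e^{-\alpha z}\mapsto e^{-\lambda(\alpha)}e^{-\alpha z}$ is an
automorphism of the algebra of finite exponential sums, and it commutes with
$d/dz$. It sends $\tau_K,\psi_K$ to $\tau_{K^\lambda},\psi_{K^\lambda}$.
With \eqref{eq:tau}, this proves the first claim.

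Let $m>0$. As $n\to\infty$, $F_{K^{n\lambda}}(z)=O(e^{-nm})$ uniformly in
$z\ge0$. For real data,
$\wt F=\|\wt T^{1/2}\wt Y\wt T^{1/2}\|_F^2$ and
$\wt Z=\wt Y(I-\wt Y)^{-1}$. The matrix $\wt Z$ of $\wt K^{n\lambda}$ is
therefore $O(e^{-nm/2})$, uniformly outside a discrete set of $z\ge0$, and
by continuity at $z=0$. Hence $\lambda\ge m$ on $\wt{\mathcal W}$. For
$m=0$, apply this to $\lambda+\varepsilon\,\mathrm{id}$ and let
$\varepsilon\downarrow0$. For the last claim, use $\pm\lambda$ for each
$\lambda$ vanishing on $\mathcal W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic-blind}]
There are positive times such that $\Phi(K)=(L(s_1),\ldots,L(s_p))$ has a
nonzero Jacobian determinant at some $K\in\mathcal D$. Otherwise, take a
point where the differentials of all the $L(s)$ span a space of maximal
dimension $q<p$, and take $q$ times whose differentials span it. The same
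times span at nearby points. The whole curve is then constant on a local
level manifold of dimension $p-q$, contradicting Theorem~\ref{thm:main}. By
analyticity, $\Phi$ is a local diffeomorphism almost everywhere on the
convex set $\mathcal D$. Preimages of null sets under $\Phi$ are therefore
null.

Let $\Gamma$ be the rational span of the $t_i$. For a competing network,
choose an eigenbasis in which $\wt K_{ij}=0$ whenever $i\ne j$ and
$\wt t_i=\wt t_j$. Delete the zero rows and columns, which do not affect the
curve. Consider the support graph of $\wt K$, with loops. By
Lemma~\ref{lem:deform}, the weights $\wt t_i+\wt t_j$ of its edges and loops
lie in $\Gamma$. There are countably many such weighted graphs.

For a fixed weighted graph, the free parameters are the nonzero entries and
at most one eigenvalue for each component without a loop. Such a component
has at least two vertices, and so lacks at least two loops. There are thus
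fewer than $p$ parameters, unless the graph is complete on $d$ vertices with
all loops. A family with fewer than $p$ parameters gives a null set of
observation vectors in $\R^p$. We discard its preimage under $\Phi$.

In the complete case, $\wt T$ is simple with eigenvalues in $\Gamma$. For
each of these countably many teachers, Lemmas~\ref{lem:finite}
and~\ref{lem:rigid} give the conclusion outside a proper algebraic set of
$K$. Altogether we have discarded countably many null sets.
\end{proof}

\begin{corollary}[Global recovery from finitely many losses]
\label{cor:samples}
Let $T$ be simple and known. For almost every choice of $p+1$ positive
times, the losses at these times determine almost every $M_0$ up to sign
conjugation. If the $t_i$ are integers, then any $4\tr T$ distinct
nonnegative times determine, up to sign conjugation, every $M_0$ with
$\Delta_T(K)\ne0$. For $T=\diag(1,\ldots,d)$ this number is $4p$.
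\end{corollary}
\begin{proof}
By analyticity, almost every $(s_1,\ldots,s_p)$ gives a map $\Phi$ as in the
preceding proof. By Sard's theorem, $\Phi(K)$ is a regular value for almost
every $K$, so its fiber is countable. If $\Delta_T(K)\ne0$, each member of
the fiber outside the sign class of $K$ has a different curve. That curve
meets the curve of $K$ at countably many times. Thus almost every $s_{p+1}$
separates all such members from $K$. The failing pairs of times and states
form a $\sigma$-compact set, so Fubini's theorem gives the first claim.

For integer $t_i$, the function $Q_K\tau_{\wt K}^2-Q_{\wt K}\tau_K^2$ is a
polynomial in $e^{-z}$ of degree at most $4\tr T$ with no constant term. It
is zero if it has $4\tr T$ positive roots.
\end{proof}

The general $2p+1$ bound of \citet{sontag} separates, at generic times, all
states whose full curves differ. Theorem~\ref{thm:main} identifies which
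curves differ for a generic state of a resonant teacher.

\section{Identification of every initial state}
\label{sec:every}
The exceptional set in Theorem~\ref{thm:main} cannot always be removed.
Write $G(\xi)=\left(\begin{smallmatrix}0&\xi\\\xi&0\end{smallmatrix}\right)$.

\begin{proposition}[A simple teacher with indistinguishable states]
\label{prop:example}
Let $T=\diag(16,7,9,4,12,1,15)$ and
\[
 K(\xi,\zeta)=(-\xi^2)\oplus G(\xi)\oplus G(\zeta)\oplus G(\zeta).
\]
For distinct $\xi,\zeta\in(0,1)$, the matrices $K(\xi,\zeta)$ and
$K(\zeta,\xi)$ are invertible, lie in $\mathcal D$ and have the same curve.
They are not sign conjugate.
\end{proposition}
\begin{proof}
The loss is additive over blocks. With $u=e^{-16z}$, a block with index set
$S$ and parameter $\xi$ has $\tau=1-\xi^2u$ and $\psi=-b(S)\xi^2u$. Now
\[
 16^2+7^2+9^2=386=4^2+12^2+1^2+15^2 .
\]
By \eqref{eq:tau}, $F_{K(\xi,\zeta)}=f_\xi+f_\zeta$, where
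$f_\xi=-386\,\xi^2u/(1-\xi^2u)-2(\log(1-\xi^2u))''$. This is symmetric in
the two parameters. All eigenvalues of the two matrices have modulus in
$(0,1)$, and their first diagonal entries differ.
\end{proof}

\begin{theorem}[Finitely many arithmetic conditions suffice]
\label{thm:every}
Suppose that the $2^d$ sums $a(S)$ are distinct, and that at least one of
the following holds:
\begin{enumerate}
\item $M_0-T$ is invertible;
\item the $2^d$ sums $b(S)$ are distinct;
\item $\sum_in_it_i\ne0$ for every nonzero $n\in\{0,\pm1,\pm2\}^d$.
\end{enumerate}
Then $(T,M_0)$ and $(T,\wt M_0)$ have the same curve if and only if
$\wt M_0=DM_0D$ for a sign matrix $D$.
\end{theorem}
\begin{proof}
Suppose the curves agree. Let $S^*,\wt S^*$ be the maximal column bases of
$K,\wt K$. Lemma~\ref{lem:top} gives $b(S^*)=b(\wt S^*)$. In the first case
$K$ is invertible and $S^*=[d]$. So in each of the first two cases
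$\wt S^*=S^*$.

Every term of $P_K$ or $P_{\wt K}$ has exponents $\alpha=\sum\nu_it_i$ and
$\beta=\sum\nu_it_i^2$, where $\nu=\mathbf1_{S^*}-\mathbf1_S$ or
$\nu=\mathbf1_{\wt S^*}-\mathbf1_S$. In all three cases $\alpha$ determines
$\nu$, and hence $\beta$. If $P_K\ne P_{\wt K}$, the sum in \eqref{eq:lin}
therefore has exactly one term, which is nonzero because $\beta\ge0$. But
the left side of \eqref{eq:lin} is $F_{\wt K}-F_K=0$. Hence
$P_K=P_{\wt K}$.

The ratio $\tau_K/\tau_{\wt K}$ is now a single exponential term. It tends
to one at $+\infty$, so $\tau_K=\tau_{\wt K}$. As the $a(S)$ are distinct,
all principal minors agree, and the theorem of Engel and Schneider applies.
The converse follows from \eqref{eq:F}.
\end{proof}

The third condition excludes finitely many hyperplanes. It implies that the
$a(S)$ are distinct, and it holds for every rationally independent spectrum.
The second condition covers $t_i=2^i$. In both cases every initial state is
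identified.

\section{Blind identification against arbitrary networks}
\label{sec:blind}
Appending a block $T'\succ0$ to both $T$ and $M_0$ adds zero rows and
columns to $K$ and leaves the curve unchanged. For a rationally independent
teacher, this is the only ambiguity besides rotation.

\begin{theorem}[All networks with a given nonresonant curve]
\label{thm:blind}
Let $t_1,\ldots,t_d$ be linearly independent over $\QQ$, and suppose that
$K$ has no zero row. A network $(\wt T,\wt M_0)$, of any dimension and
spectrum, has the same curve as $(T,M_0)$ if and only if it is
simultaneously orthogonally conjugate to
\[
 (T\oplus T',\,M_0\oplus T')
\]
for some $T'\succ0$, possibly of dimension zero.
\end{theorem}

Zero rows of $K$ can be deleted first, so the theorem covers every initial
state. We begin with the two smallest cases.

\begin{lemma}[A single loop or edge]
\label{lem:small}
Let $\xi\ne0$ be real. Suppose that $d=1$ and $K=(\xi)$, or that $d=2$,
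$t_1\ne t_2$ and $K=G(\xi)$. If $\wt K$ is real and $\wt F_{\wt K}=F_K$,
then $\wt T=T\oplus T'$ and $\wt K=K\oplus0$ in some orthonormal basis.
\end{lemma}
\begin{proof}
Let $r\ge1$ be the rank of $\wt K$ and $S^*$ a maximal column basis. By
Lemma~\ref{lem:top}, $\wt b(S^*)=\tr T^2$.

Let $d=1$. Gale's theorem gives $\wt t_i\le t_1$ for every nonzero column.
Lemma~\ref{lem:deform} with $\lambda=\mathrm{id}$ gives
$\wt t_i+\wt t_j\ge2t_1$ for every nonzero entry. So $\wt K$ is supported on
the $t_1$-eigenspace, and $r=1$. Comparing poles shows that its nonzero
eigenvalue is $\xi$.

Let $d=2$. Put $\sigma=t_1+t_2$, $b_0=t_1^2+t_2^2<\sigma^2$ and
$u=e^{-\sigma z}$. Then
\begin{equation}
 \tau=1-\xi^2u,\qquad
 F_K=\frac{\sigma^2\xi^2u}{(1-\xi^2u)^2}-\frac{b_0\xi^2u}{1-\xi^2u}.
 \label{eq:edge}
\end{equation}
By Lemma~\ref{lem:deform}, nonzero entries of $\wt K$ have weight at least
$\sigma$. So $\wt a(S)\ge|S|\sigma/2$ whenever $\wt\kappa_S\ne0$. Put
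$a^*=\wt a(S^*)$ and $\gamma=\min_{i\in S^*}\wt t_i<\sigma$. By the
Cauchy--Schwarz inequality,
\begin{equation}
 r\sigma/2\le a^*<\sqrt r\,\sigma,\qquad r\le3,\qquad
 a^*-\gamma\le\sqrt{(r-1)b_0}<r\sigma/2 .
 \label{eq:cs}
\end{equation}
Independent sets with fewer than $r$ elements have $\wt a(S)\le a^*-\gamma$,
whereas bases have $\wt a(S)>a^*-\gamma$.

Suppose some basis has $\wt a(S)<a^*$. The least positive exponent $\delta$
in $\wt P_{\wt K}$ is then less than $\gamma$, and it comes only from bases,
whose coefficients are positive. Comparing $\wt P_{\wt K}$ with $1$ in
\eqref{eq:lin} shows that $\wt F_{\wt K}-b_0$ has exact order $e^{\delta z}$
at $-\infty$. By \eqref{eq:edge} it is $O(e^{\sigma z})$, a contradiction.
So all bases have $\wt a(S)=a^*$. They index the nonzero Pl\"ucker
coordinates of the range of $\wt K$, which is therefore invariant under
$\wt T$. Restricting to this range, we may assume that $\wt K$ is invertible
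of size $r$.

Division gives $\wt\tau=\tau g+\varrho$, where $g$ is a finite exponential
sum with nonnegative rates and $\varrho$ has rates in $[0,\sigma)$. By
Lemma~\ref{lem:tau}, $\wt\tau$ vanishes at the zeros of $\tau$. These form a
progression of step $2\pi\mathrm i/\sigma$, so a Vandermonde determinant
gives $\varrho=0$. The constant term of $g$ is one, and its largest rate is
$a^*-\sigma<\sigma$. Thus, if $\eta>0$ is a rate of $g$, both $\eta$ and
$\eta+\sigma$ are rates of $\wt\tau$. The first gives $\eta\ge\sigma/2$.
Then $\eta+\sigma>a^*-\gamma$ by \eqref{eq:cs}, and so $\eta+\sigma=a^*$.
Either $g=1$, or $g=1+ce^{-\eta z}$ with $c\ne0$ and
$\sigma/2\le\eta<\sigma$.

Consider the second alternative. A zero of $g$ not shared with $\tau$ would
be a simple zero of $\wt\tau$, hence a pole of \eqref{eq:edge}. This is
impossible, so all zeros of $g$ are zeros of $\tau$. That forces
$\eta=\sigma/2$ and $c^2=\xi^2$. Then $a^*=3\sigma/2$ and $r=3$. A nonzero
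term of $\det\wt K$ uses only entries of weight $\sigma$. The eigenvalues of
$\wt T$ are therefore $\sigma/2$ and $\sigma/2\pm\varepsilon$, with
$0\le\varepsilon<\sigma/2$, and $b_0=3\sigma^2/4+2\varepsilon^2$. Comparing
coefficients of $u$ in $\log(\tau g)=\tr\wt Z-\frac12\tr\wt Z^2+\cdots$
gives
\[
 \sum_{\wt t_i+\wt t_j=\sigma}\wt K_{ij}^2=2\xi^2+c^2=3\xi^2 .
\]
The coefficient of $u$ in $\wt F_{\wt K}$ is the same sum with factors
$\wt t_i\wt t_j$, so it is at least $3\xi^2(\sigma^2/4-\varepsilon^2)$. By
\eqref{eq:edge} it equals $\xi^2(\sigma^2/4-2\varepsilon^2)$, which is
smaller. This is a contradiction.

Hence $\wt\tau=\tau$ and $a^*=\sigma$. By \eqref{eq:cs}, $r=2$. The two
eigenvalues have sum $\sigma$ and square sum $b_0$, so they are $t_1,t_2$.
Finally, $\wt\tau=\tau$ gives $\wt K=G(\pm\xi)$, and reversing a basis
vector fixes the sign.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:blind} and equality of the
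curves. Choose $\QQ$-linear maps $\lambda_k:\R\to\R$ with
$\lambda_k(t_l)=\delta_{kl}$. Let $\wt K[\omega]$ be the part of $\wt K$
formed by its entries of weight $\omega$. As an operator, it does not depend
on the eigenbasis.

\begin{lemma}[Elementary blocks and a bound on minors]
\label{lem:bound}
In the following formulas, $v,w$ are unit eigenvectors of $\wt T$ with
eigenvalues $t_k,t_l$, which may depend on $k$ and $l$:
\begin{align*}
 \wt K[2t_k]&=K_{kk}\,vv^\top&&\text{if }K_{kk}\ne0,\\
 \wt K[t_k+t_l]&=K_{kl}(vw^\top+wv^\top)&&\text{if }K_{kk}=0\ne K_{kl}.
\end{align*}
Moreover, in any orthonormal eigenbasis, the weight $\omega$ of any nonzero
minor of $\wt K$ satisfies $\lambda_k(\omega)\le2$ for all $k$.
\end{lemma}
\begin{proof}
Since $K$ has no zero row, one of the two cases applies to each $k$. In the
first, put $B=\{k\}$ and $\lambda_0=\sum_{m\ne k}\lambda_m$. In the second,
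put $B=\{k,l\}$ and
$\lambda_0=\lambda_l-\lambda_k+2\sum_{m\ne k,l}\lambda_m$. Then
$\lambda_0\ge0$ on $\mathcal W$, with equality only at the weight displayed
in the lemma. As $n\to\infty$, $K^{n\lambda_0}$ tends to a single loop or
edge on $B$, padded with zeros. By Lemma~\ref{lem:deform},
$\wt K^{n\lambda_0}$ tends to
$\wt K^\circ=\sum_{\lambda_0(\omega)=0}\wt K[\omega]$, and the two limits
have the same curve. Lemma~\ref{lem:small} describes $\wt K^\circ$ and
proves the formulas.

Let $\Omega$ be the finite set of weights of nonzero minors of $\wt K$,
including the empty minor. We have $\lambda_0\ge0$ on $\Omega$, with
equality exactly at the weights of nonzero minors of $\wt K^\circ$. Among
these, $2a(B)$ is the unique maximizer of $\lambda_k$.

Fix $\mu>0$ and put $\lambda=\lambda_0-\mu\lambda_k$. Among sets with
$\kappa_S\ne0$, the value $\lambda(a(S))$ is minimized only at $S=B$. After
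rescaling, $\Theta_{K^{n\lambda}}$ therefore tends to $e^{-a(B)z-b(B)y}$.
The graph of $\wt K^{n\lambda}$ tends to a real Lagrangian subspace
$\Lambda$. Its nonzero Pl\"ucker coordinates are the nonzero minors of
$\wt K$ whose weights minimize $\lambda$. Passing to the limit in
$Q\wt\tau^{\,2}=\wt Q\tau^2$ gives
$\wt Q_\Lambda=b(B)\wt\tau_\Lambda^{\,2}$. By Lemma~\ref{lem:ends},
$\Lambda$ is fixed by the flow, so these minors all have the same weight.

Thus $\lambda_0-\mu\lambda_k$ has a unique minimizer on $\Omega$ for every
$\mu>0$. By continuity the minimizer does not depend on $\mu$, and for small
$\mu$ it is $2a(B)$. Letting $\mu\to\infty$ gives
$\lambda_k\le\lambda_k(2a(B))=2$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Sufficiency follows from \eqref{eq:F}. For necessity, call
$\deg\omega=\sum_{k=1}^d\lambda_k(\omega)$ the degree of a weight or rate
$\omega$. By Lemma~\ref{lem:deform}, every nonzero entry of $\wt K$ has
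degree at least two. As in \citet{yang}, for large real $z$ we expand
\[
 \wt F_{\wt K}=\sum_{m,n\ge1}(-1)^{m+n}\tr(\wt T\wt Z^m\wt T\wt Z^n)
\]
into an absolutely convergent sum over closed walks of length at least two.
The rates form a locally finite set, so the curve determines the total
coefficient of each rate. The rate of a walk is half the sum of the weights
of its steps. Walks of length two contribute
\begin{equation}
 \sum_{i,j}\wt t_i\wt t_j\wt K_{ij}^2\,e^{-(\wt t_i+\wt t_j)z},
 \label{eq:square}
\end{equation}
in which nothing cancels.

\emph{Step 1: the entries of degree two.}
Only walks of length two have rates of degree two. So the elements of
$\wt{\mathcal W}$ of degree two are exactly the elements of $\mathcal W$.
Put $A=\sum_{\omega\in\mathcal W}\wt K[\omega]$. A nonzero minor of $A$ of
size $n$ has degree $2n$. It therefore equals the corresponding minor of
$\wt K$ and obeys the bound in Lemma~\ref{lem:bound}.

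For each $k$, fix one vector $v_k=v$ from that lemma. We claim that, for
$m\ne k$ with $K_{km}\ne0$, the bilinear form $\wt K[t_k+t_m]$ vanishes on
$v_k^\perp\times v_k^\perp$.

Suppose first that $K_{kk}\ne0$. Use an eigenbasis in which $v_k$ has index
$k$, and suppose that $A_{ij}\ne0$ has weight $t_k+t_m$, with $i,j\ne k$.
The minor with rows $k,i$ and columns $k,j$ has weight $3t_k+t_m$, so it
vanishes. Hence $A_{ik}A_{kj}\ne0$. The weights of these two entries lie in
$\mathcal W$ and sum to $3t_k+t_m$, so one of them is $2t_k$. This
contradicts $\wt K[2t_k]=K_{kk}v_kv_k^\top$.

Suppose next that $K_{kk}=0$. Let $v_k,w$ come from the entry $K_{kl}$. The
claim is clear for $m=l$. Otherwise, let $v',w'$ come from $K_{km}$. If
$v'\ne\pm v_k$, compress $\wt K$ to
$\operatorname{span}(v_k,v')\oplus\operatorname{span}(w,w')$. The first
diagonal block is zero because $2t_k\notin\wt{\mathcal W}$. The off-diagonal
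block sends $w,w'$ to $K_{kl}v_k,K_{km}v'$ and is invertible. This gives a
nonzero minor whose weight has $\lambda_k=4$, a contradiction. So
$v'=\pm v_k$, and the claim holds.

By the claim, $\wt K[t_k+t_m]=v_kx^\top+xv_k^\top$ with $x$ in the
$t_m$-eigenspace. Exchanging $k$ and $m$ shows that $x$ is a multiple of
$v_m$, and \eqref{eq:square} gives $\|x\|=|K_{km}|$. Complete
$v_1,\ldots,v_d$ to an orthonormal eigenbasis, and call the added indices
\emph{new}. In this basis,
\[
 \wt T=T\oplus T',\qquad\wt K=(K'\oplus0)+E,\qquad
 K'_{kk}=K_{kk},\quad|K'_{kl}|=|K_{kl}|.
\]
Every nonzero entry of $E$ has a new index and degree greater than two.

\emph{Step 2: there are no other entries.}
If the principal minors $\kappa_S$ of $K$ and $\kappa_S'$ of $K'$ all agree,
then $F_K=F_{K'}$. Otherwise, let $q\ge3$ be the least size at which they
differ. Expanding the logarithm in \eqref{eq:tau} shows that the part of
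$F_K-F_{K'}$ of least degree is
\begin{equation}
 \sum_{|S|=q}\big(b(S)-a(S)^2\big)(\kappa_S-\kappa_S')e^{-a(S)z}\ne0 .
 \label{eq:lowest}
\end{equation}
If $E=0$, then $F_K=F_{K'}$ and so all principal minors agree. The theorem
of Engel and Schneider then finishes the proof.

Suppose $E\ne0$, and let $\rho>2$ be the least degree of a nonzero entry.
The difference $\wt F_{\wt K}-F_{K'}$ is the sum over walks that visit a new
index. Such a walk has at least two steps in $E$. Its rate has degree at
least $\rho$, with equality only for length two. By \eqref{eq:square}, the
rates of least degree in this difference are exactly the weights of the
nonzero entries of degree $\rho$. Since $\wt F_{\wt K}=F_K$, comparison with
\eqref{eq:lowest} shows that each such entry has weight $a(S)$ for some $S$
with $\kappa_S\ne\kappa_S'$.

Fix one of these entries $E_{ij}$, with $j$ new, and its set $S$. Because
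$\kappa_S\ne\kappa_S'$, the support graph of $K'_{S,S}$ contains a cycle of
length at least three. Choose an edge $\{k,l\}$ of this cycle that avoids
$i$. Put $B=\{k\}$ if $K_{kk}\ne0$, and $B=\{k,l\}$ otherwise. Then
$\kappa_B'\ne0$.

At least one of the blocks $\wt K_{i,B}$ and $\wt K_{B,j}$ is zero. Indeed,
if $i$ is not new and $m\in B$, the entry $(m,j)$ has weight
$a(S)-t_i+t_m$. This has degree $\rho$ and $\lambda_m=2$, so it is not a
subset sum and the entry vanishes. If $i$ is new, the entries of the two
blocks have degrees $1+\deg\wt t_i$ and $1+\deg\wt t_j$. Their sum is
$\rho+2<2\rho$, so one of them is less than $\rho$ and that block vanishes.

The minor of $\wt K$ with rows $B\cup\{i\}$ and columns $B\cup\{j\}$ is
therefore $\pm\kappa_B'E_{ij}\ne0$. Its weight $2a(B)+a(S)$ has
$\lambda_k=3$, contradicting Lemma~\ref{lem:bound}.
\end{proof}

Rational independence cannot be replaced by simplicity in
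Theorem~\ref{thm:blind}. The two halves of Proposition~\ref{prop:example},
with equal parameters, give the same curve for the teachers $\diag(16,7,9)$
and $\diag(4,12,1,15)$. Neither state has a zero row.

\section{Discussion}
Resonance merges coefficients in the late-time expansion, but for a simple
teacher it causes at most a finite ambiguity, and generically none beyond
signs. The reason is that the loss contains two logarithmic derivatives of
one determinant. Its poles generically give the determinant along the
training flow. The remaining term gives the derivative along a commuting
flow, which separates the resonant entries.

Two questions remain open. We do not know whether distinct subset sums alone
identify every state; by Theorem~\ref{thm:every}, a counterexample would
need $M_0-T$ singular. We also do not know whether the dimension bound in
Theorem~\ref{thm:generic-blind} can be dropped for resonant teachers, as
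Theorem~\ref{thm:blind} shows it can for rationally independent ones. The
lower bound for noisy loss queries in \citet[Theorem 6.7]{yang} continues to
apply.

\end{document}
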